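\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}

\begin{document}

\title{A Short Convergence Proof for Coordinated Path Following of Fixed-wing UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short convergence proof for the hybrid control law of Chen, Cong, Wang, Xu and Shen, which brings speed-constrained fixed-wing UAVs onto a planar path at a prescribed spacing. The control law, its gains and the initial conditions are those of the original theorem. We show that the norm whose ball is the hexagonal coordination set is a Lyapunov function for all modes once the heading error is small, so that the transitions between modes need not be followed. One sum-of-squares inequality then gives the spacing. For open paths with unique projection, this proves the original theorem as stated. For closed paths, the original statement is false in general, and we prove it under two conditions: the path length matches the desired spacing, and the maximum speed obeys a bound that the original proof also uses. Neither condition can be dropped.
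\end{abstract}

\begin{IEEEkeywords}
Coordinated path following, hybrid control, polyhedral Lyapunov function, speed constraints.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

A fixed-wing unmanned aerial vehicle (UAV) can neither stop nor turn sharply. Chen, Cong, Wang, Xu and Shen~\cite{Chen} designed a hybrid control law that respects both limits. Their main result, \cite[Theorem~8]{Chen}, states that from an explicit set of initial conditions a fleet converges to a given path, and the arc distances between consecutive UAVs converge to a given value.

That result is assembled from seven earlier theorems, and most of the effort goes into two tasks:
\begin{itemize}
\item The path following error is traced through ten regions. Inside the so-called coordination set, three kinds of trajectory are treated separately, with estimates for sliding motion and for successive returns to a switching curve.
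\item The order of the UAVs is shown to become fixed, and the spacing is obtained by induction from the leader, using LaSalle's principle and a theorem on limiting equations.
\end{itemize}
Our purpose is to replace each task by one differential inequality.

\subsection{Related Work}

The control law and the analysis in~\cite{Chen} extend those of Lan, Yan and Lin~\cite{Lan} for unconstrained unicycles. Arguments that follow the error from region to region remain in use, for example in the recent study of Dubins vehicles in~\cite{Xue}. Other recent work on fixed-wing coordination, such as~\cite{Vela}, concerns different control laws. We know of no proof of \cite[Theorem~8]{Chen} other than that of its authors.

The closest predecessor of our argument is \cite[Remark~8]{Chen}. It proposes a piecewise Lyapunov function inside the coordination set, but concludes that the corners of this function call for the trajectory analysis again. We use a different function with a similar six-sided structure, namely the gauge of the coordination set itself. Using the gauge of an invariant set as a Lyapunov function is a classical idea~\cite{Blanchini}.

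Several other ingredients are also borrowed. Lemma~\ref{lem:law} condenses the computations in \cite[Appendices~A and~C]{Chen}, and Theorem~\ref{thm:turn} follows the comparison idea of \cite[Theorem~6]{Chen}. The integral function used for the spacing is standard in nonlinear consensus~\cite{Liu,Lim}. The Appendix uses Hopf's chord argument~\cite{Hopf}. No result of these papers is assumed below.

\subsection{Our Contributions}

\begin{itemize}
\item We show that one polyhedral norm is non-increasing in every mode once the heading error is small. This yields the invariance of the coordination set, the entry into it, and the convergence to the path.
\item We obtain all the arc distances at once, without induction and without first excluding overtaking. The argument covers both a fleet with a leader and a ring of UAVs on a closed path of matching length. The ring is simulated in~\cite{Chen} but is not covered by the proof there.
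\item We correct the statement for closed paths. Our main argument uses a bound on the maximum speed that is implicit in the original proof. We show that the theorem fails on a circle without this bound, and that the bound is unnecessary on open paths with unique projection.
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:problem} describes the closed loop. Section~\ref{sec:coord} derives the basic inequalities and treats the spacing. Section~\ref{sec:overall} treats the path following error and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The Appendix is needed only when the speed bound fails.

\subsection{Notation}

$\Sat(x,p,q)$ is the point of $[p,q]$ nearest to $x$, and $x^-=\max\{-x,0\}$. Relations involving time derivatives hold almost everywhere. We omit the index $i$ when discussing one UAV. Comments on~\cite{Chen} refer to its arXiv version.

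\section{Coordinated Path Following Problem and the Hybrid Control Law}\label{sec:problem}

\subsection{System Model and Problem Description}

\begin{assumption}\label{as:path}
The path $\Gamma\colon\mathbb{R}\to\mathbb{R}^2$ is $\mathcal{C}^2$ and parametrized by arc length (periodically, if it is closed). Its signed curvature satisfies $|\kappa|<\kappa_0=1/R_0$.
\end{assumption}

There are $n$ UAVs. Let $s_i$ be the arc coordinate of the projection of UAV $i$ on $\Gamma$. Its path following error $\phi_i=(\rho_i,\psi_i)$ consists of its signed distance to the path, positive on the left, and its heading $\psi_i\in[-\pi,\pi)$ relative to the tangent. With $\kappa=\kappa(s)$, put
\[
g=\frac{\cos\psi}{1-\kappa\rho},\qquad K=\kappa g .
\]
Each UAV obeys
\begin{equation}\label{eq:model}
\dot\rho=v\sin\psi,\qquad \dot\psi=\omega-Kv,\qquad \dot s=gv,
\end{equation}
and its inputs must satisfy
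\begin{equation}\label{eq:limits}
0<v_{\min}\le v\le v_{\max},\qquad |\omega|\le\omega_{\max}.
\end{equation}

The \emph{pre-neighbor} of a UAV is the next one ahead along the path, with ties broken by labels. The arc distance from UAV $i$ to its pre-neighbor is $\zeta_i\ge0$, and its desired value is $L>0$. If the foremost UAV has no pre-neighbor, it sets $\zeta_i=L$, and we call the fleet a \emph{chain}. On a closed path with $n\ge2$, every UAV has a pre-neighbor, and we call the fleet a \emph{ring}.

\begin{problem}
Show that the control law of~\cite{Chen} gives $\phi_i\to\mathbf{0}$ and $\zeta_i\to L$ for every $i$.
\end{problem}

In a ring, $\sum_i\zeta_i$ equals the length of $\Gamma$, so the following condition is necessary.

\begin{assumption}\label{as:ring}
If the fleet is a ring, then $\Gamma$ has length $nL$.
\end{assumption}

\subsection{The Hybrid Control Law}

The parameters of~\cite{Chen} satisfy $0<a<\pi/2$, $0<\epsilon_0<a$, $\alpha>0$, $v_{\min}<v_m\le v_{\max}$ and
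\[
0<R_1\le R_2<R:=R_0-v_{\min}/\omega_{\max}.
\]
With $b=a/R_1$, the design conditions \cite[(8)--(10)]{Chen} become
\begin{gather}
v_m\max\Big\{\sqrt{b^2+\kappa_0^2},\ \frac{\kappa_0}{1-\kappa_0R_1}\Big\}\le\omega_{\max}-\alpha,\label{eq:design}\\
\wl:=\frac{v_{\min}}{1-\kappa_0R_1}<\wu:=\frac{v_m\cos a}{1+\kappa_0R_1}.\label{eq:speeds}
\end{gather}
The gains satisfy $k_2,k_3\ge1$ and $b\le k_1<bk_2$, and
\[
\vartheta=k_1\rho+k_2\psi+k_3\sin\psi .
\]
The law also uses a continuous non-decreasing function $\chi$ on $[0,\infty)$. It is strictly increasing near $L$, and $\chi(0)=\wl<\chi(L)<\wu$.

The \emph{coordination set} is the hexagon $\cS_1=\{N\le a\}$, where
\begin{equation}\label{eq:N}
N(\rho,\psi)=\max\{\,b|\rho|,\ |\psi|,\ |b\rho+\psi|\,\}.
\end{equation}
Next to it lie $\cS_2^4=\{\rho>R_1,\ -a\le\psi<0\}$ and $\cS_2^2=-\cS_2^4$. Of the remaining points, those with $\psi>0$ or $\psi=0<\rho$ form $\cS_2^1$, and the others form $\cS_2^3$. Put
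\[
\eta=\begin{cases}b\sin\psi,&\rho>0\text{ and }\psi>0,\\0,&\text{otherwise,}\end{cases}
\qquad D=\eta-K .
\]

Call a point \emph{regular} if it lies off the finitely many curves on which the control law switches. At regular points, the law of~\cite{Chen} consists of the following three modes and their mirror images under $(\rho,\psi,\kappa,\omega)\mapsto-(\rho,\psi,\kappa,\omega)$.

\emph{Mode A} ($\phi\in\cS_1$, $\vartheta>0$). Set
\begin{align*}
u&=\Sat(\chi(\zeta)/g,\,v_{\min},\,v_{\max}),\\
\omega_d&=u\,(K-k_1\vartheta/k_2)-\alpha,\\
\omega&=\Sat(\omega_d,\,-\omega_{\max},\,\omega_{\max}).
\end{align*}
If $\omega+uD\le-\alpha$, take $v=u$. Otherwise \emph{reset} the speed to $v=-(\omega+\alpha)/D$. This mode and its mirror image are the six branches of \cite[Algorithm~1]{Chen}.

\emph{Mode B} ($\phi\in\cS_2^1$). Take $(v,\omega)=(v_{\min},-\omega_{\max})$.

\emph{Mode C} ($\phi\in\cS_2^4$). Take $(v,\omega)=(v_{\max},-\omega_{\max})$ if $\psi\ge-a+\epsilon_0$. For smaller $\psi$, a particular input satisfying~\eqref{eq:limits} is prescribed in~\cite{Chen}. Our proof works for any such input.

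The law is used in~\cite{Chen} on $\cS=\{|\rho|\le R_2\}$. We read the same formulas on $|\rho|<R$, and prove that the error stays in $\cS$. The initial conditions are described through the system
\begin{equation}\label{eq:comp}
\dot{\tilde\rho}=v_{\min}\sin\tilde\psi,\qquad
\dot{\tilde\psi}=-\omega_{\max}+v_{\min}M(\tilde\rho,\tilde\psi)
\end{equation}
on $0\le\tilde\psi\le\pi$, where
\[
M(\rho,\psi)=\max\Big\{\frac{\kappa_0\cos\psi}{1+\kappa_0\rho},\ \frac{-\kappa_0\cos\psi}{1-\kappa_0\rho}\Big\}.
\]

\begin{definition}\label{def:adm}
A point of $\cS$ is \emph{admissible} if
\begin{itemize}
\item[i)] it lies in $\cS_1\cup\cS_2^2\cup\cS_2^4$; or
\item[ii)] it lies in $\cS_2^1$, and the trajectory of~\eqref{eq:comp} starting there reaches a point $(R^*,0)$ with $R^*\le R_2$; or
\item[iii)] it lies in $\cS_2^3$ and satisfies the mirror image of ii).
\end{itemize}
\end{definition}

These are exactly the four cases of \cite[Theorem~8]{Chen}.

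\begin{assumption}\label{as:speed}
At least one of the following holds:
\begin{itemize}
\item[(a)] $v_{\max}\le(R_0+R_1)\,\omega_{\max}$;
\item[(b)] $\Gamma$ is one-to-one and $|\Gamma(s)|\to\infty$ as $s\to+\infty$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:scope}
In~\cite{Chen}, the projection is taken to be unique for $|\rho|<R_0$. An open path on which the coordinates $(s,\rho)$ are unique in this range satisfies~(b). Indeed, the tube over a set of arc length $m$ has area $2R_0m$, so the path has finite length in every disc. For these paths, Assumptions~\ref{as:ring} and~\ref{as:speed} add nothing to the original hypotheses.

Condition~(a) follows from $\kappa_0\le\omega_{\max}/v_{\max}$, the feasibility condition in \cite[Lemma~5]{Chen}. The original proof also relies on it. The estimate $\dot\psi\le0$ for Mode~C in \cite[Section~IV-A]{Chen} is computed with $v_{\min}$, although the speed there is $v_{\max}$. With the correct speed, its last step is~(a).
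\end{remark}

\subsection{Solutions of the Closed Loop}

As in \cite[Remark~7]{Chen}, switching is understood in the sense of Filippov~\cite{Filippov}. Precisely, a \emph{solution} is locally absolutely continuous and satisfies~\eqref{eq:model} with $(v,\omega)$ in the convex hull of the limits of the control law at regular points tending to $\phi(t)$. In these limits, $\kappa$ and $\zeta$ keep their current values. The angle $\psi$ is treated as a real number, so the law of $\cS_2^3$ applies at $\psi=-\pi$.

Since~\eqref{eq:model} is linear in the inputs, \emph{a non-strict linear inequality in $(\dot\rho,\dot\psi,\dot s)$ that holds at all regular points near $\phi(t)$ also holds for the solution at time $t$.} This is all that we need to know about sliding motion.

As in~\cite{Chen}, we analyze solutions and do not discuss their existence. Our bounds hold on any interval of existence, and our limits hold for every solution on $[t_0,\infty)$. We use three standard facts.

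\begin{lemma}\label{lem:std}
\begin{itemize}
\item[i)] (Barbalat, \cite[Lemma~8.2]{Khalil}) A uniformly continuous integrable function on $[t_0,\infty)$ tends to zero.
\item[ii)] (Comparison, \cite[Lemma~3.4]{Khalil}) Let $F$ be locally Lipschitz. If $\mathcal{C}^1$ functions satisfy $x'\le F(x,\tau)$, $y'=F(y,\tau)$ and $x(0)=y(0)$, then $x\le y$ for $\tau\ge0$ while both are defined.
\item[iii)] Two locally Lipschitz functions of time have the same derivative at almost every time at which they agree.
\end{itemize}
\end{lemma}

For iii), note that their difference has only countably many isolated zeros, and that its derivative at any other zero vanishes if it exists.

\section{Analysis at the Coordination Level}\label{sec:coord}

In this section, we reduce the control law to the properties that are needed later, and then treat the arc distances.

\subsection{Properties of the Control Law}

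Let $h(\zeta)=\min\{\chi(\zeta),\wu\}$.

\begin{lemma}\label{lem:law}
At a regular point in Mode~A, or in Mode~B with $\rho\ge-R_1$ and $\psi<\pi/2$, we have
\begin{equation}\label{eq:turn}
\dot\psi\le-\alpha,\qquad\text{and}\quad b\dot\rho+\dot\psi\le-\alpha\ \text{ if }\rho,\psi>0 .
\end{equation}
In Mode~A and its mirror image, the inputs satisfy~\eqref{eq:limits}, and
\begin{equation}\label{eq:along}
h(\zeta)\le\dot s\le\chi(\zeta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $\rho>0$, then $-K\le\kappa_0\cos\psi$, and so $D\le b|\sin\psi|+\kappa_0\cos\psi\le\sqrt{b^2+\kappa_0^2}$. If $-R_1\le\rho\le0$, then $D=-K\le\kappa_0/(1-\kappa_0R_1)$. By~\eqref{eq:design},
\begin{equation}\label{eq:D}
\max\{v_{\min}D,\ v_mD\}\le\omega_{\max}-\alpha .
\end{equation}

In Mode~A we have $\eta\le k_1\vartheta/k_2$, because $\vartheta>0$ and, if $\rho,\psi>0$, also $k_1\vartheta/k_2\ge k_1\psi\ge b\sin\psi$. Hence $\omega_d+uD\le-\alpha$. A reset therefore requires $\omega>\omega_d$, so that $\omega=-\omega_{\max}$ and $uD>\omega_{\max}-\alpha>0$. By~\eqref{eq:D}, the reset speed $(\omega_{\max}-\alpha)/D$ lies in $[v_m,u)$. With or without a reset,
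\begin{equation}\label{eq:v}
\min\{u,v_m\}\le v\le u,
\end{equation}
which gives~\eqref{eq:limits}.

Now $\dot\psi+v\eta=\omega+vD\le-\alpha$ holds in Mode~A by construction, and in Mode~B by~\eqref{eq:D}. This gives~\eqref{eq:turn}.

Finally, on $\cS_1$ we have $gv_{\min}\le\wl\le\chi(\zeta)$ and $gv_m\ge\wu$. Thus $gu=\min\{\chi(\zeta),gv_{\max}\}$, and multiplying~\eqref{eq:v} by $g$ gives~\eqref{eq:along}.
\end{IEEEproof}

\subsection{Convergence of the Arc Distances}

\begin{theorem}[Spacing]\label{thm:gap}
Under Assumptions~\ref{as:path} and~\ref{as:ring}, suppose that every $\phi_i(t)$ lies in the interior of $\cS_1$ for all large $t$. Then $\zeta_i\to L$ for every $i$.
\end{theorem}

\begin{IEEEproof}
At each time, sort the arc coordinates as $\sigma_1\ge\dots\ge\sigma_n$. For a ring, sort all their translates by multiples of $nL$, with a numbering continuous in time, so that $\sigma_0=\sigma_n+nL$. Let $z_k=\sigma_{k-1}-\sigma_k$, except that $z_1=L$ for a chain. These functions are Lipschitz, and $z_1,\dots,z_n$ is a rearrangement of $\zeta_1,\dots,\zeta_n$. By~\eqref{eq:along} and Lemma~\ref{lem:std}\,iii), for large $t$,
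\[
h_k:=h(z_k)=\min\{\dot\sigma_k,\wu\}.
\]

Consider $E=\sum_{k=1}^n\int_L^{z_k}(h(z)-h(L))\,dz\ge0$. Read the indices of $\dot\sigma_k$ and $h_k$ modulo $n$. This is harmless for a chain, where $h_1-h(L)=0$. Then
\begin{align*}
\dot E&=\sum_k(h_k-h(L))(\dot\sigma_{k-1}-\dot\sigma_k)
=\sum_k\dot\sigma_k(h_{k+1}-h_k)\\
&\le\sum_kh_k(h_{k+1}-h_k)=-\frac12\sum_k(h_{k+1}-h_k)^2 .
\end{align*}
The inequality holds term by term: either $\dot\sigma_k=h_k$, or $\dot\sigma_k>h_k=\wu\ge h_{k+1}$.

The function $h$ is continuous, monotone and bounded, hence uniformly continuous. Lemma~\ref{lem:std}\,i) gives $h_{k+1}-h_k\to0$ for all $k$. For both a chain and a ring, $\min_kz_k\le L\le\max_kz_k$ at all times, so $h_k\to h(L)$. Since $h$ is non-decreasing and is strictly increasing near $L$, we get $z_k\to L$.
\end{IEEEproof}

\section{Analysis of the Overall System}\label{sec:overall}

We now show that $N$ is a Lyapunov function on
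\[
\Omega=\{N\le bR_2,\ |\psi|\le a\}\subset\cS .
\]
This set contains every point of $\cS$ that lies in $\cS_1\cup\cS_2^2\cup\cS_2^4$ or on the $\rho$-axis. The other admissible points reach $\Omega$ in one turn.

\subsection{A Common Lyapunov Function}

\begin{theorem}[Path Following]\label{thm:path}
Under Assumptions~\ref{as:path} and~\ref{as:speed}, if $\phi(t_0)\in\Omega$, then $\phi$ stays in $\Omega$, $N(\phi)$ is non-increasing, and $\phi\to\mathbf{0}$.
\end{theorem}

\begin{IEEEproof}
Wherever $\psi>a$, Mode~B applies, and
\begin{equation}\label{eq:B}
\dot\psi\le-\omega_{\max}+\frac{v_{\min}}{R_0-|\rho|}<0
\end{equation}
because $|\rho|<R$. By this and its mirror image, $|\psi|\le a$ persists. We claim that
\begin{equation}\label{eq:key}
\dot N\le-\mu\,|\sin\psi|,\qquad \mu=\min\{\alpha,\,bv_{\min}\}.
\end{equation}
By Lemma~\ref{lem:std}\,iii), we may differentiate any linear function that attains the maximum in~\eqref{eq:N}. Up to the mirror symmetry, there are three cases.
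\begin{itemize}
\item[i)] $\rho>0$, $\psi>0$. Here $N=b\rho+\psi$. Nearby regular points are in Mode~A or~B, so $\dot N\le-\alpha$ by~\eqref{eq:turn}.
\item[ii)] $\rho\le0$, $\psi>-b\rho$. Here $N=\psi$, $\rho>-R_1$ and $\vartheta\ge k_2(b\rho+\psi)>0$. Nearby regular points are again in Mode~A or~B, so $\dot N\le-\alpha$ by~\eqref{eq:turn}.
\item[iii)] $0\le\psi\le-b\rho$. Here $N=-b\rho$, so $\dot N=-bv\sin\psi$ in every mode.
\end{itemize}
This proves~\eqref{eq:key}, and hence the invariance of $\Omega$.

On $\Omega$ the right-hand sides of~\eqref{eq:model} are bounded, so $\psi$ is Lipschitz. By~\eqref{eq:key}, $|\sin\psi|$ is integrable, and Lemma~\ref{lem:std}\,i) gives $\psi\to0$. Since $N$ converges and $0\le N-b|\rho|\le|\psi|$, the continuous function $\rho$ has a limit $\rho_\infty$.

It remains to exclude $\rho_\infty\ne0$, and by symmetry we suppose $\rho_\infty>0$. Regular points near $(\rho_\infty,0)$ are in Mode~A, in Mode~B, or in Mode~C with input $(v_{\max},-\omega_{\max})$. In the last case $\rho>R_1$, so $-K\le\kappa^-/(1+\kappa^-R_1)$. Thus, for large $t$,
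\begin{equation}\label{eq:end}
\dot\psi\le\max\Big\{-\alpha,\ \frac{\kappa^-v_{\max}}{1+\kappa^-R_1}-\omega_{\max}\Big\}.
\end{equation}
Under Assumption~\ref{as:speed}(a), the right-hand side is negative, because $\kappa^-<1/R_0$. Then $\psi$ decreases strictly to zero and is therefore positive. So case~i) applies for all large $t$, and $\dot N\le-\alpha$ contradicts $N\ge0$. Under Assumption~\ref{as:speed}(b), the contradiction is obtained in the Appendix.
\end{IEEEproof}

\subsection{The Initial Turn and the Main Result}

\begin{theorem}[Initial Turn]\label{thm:turn}
Under Assumption~\ref{as:path}, if $\phi(t_0)$ is admissible, then $\phi$ reaches $\Omega$ in finite time without leaving $\cS$.
\end{theorem}

\begin{IEEEproof}
By symmetry, let $\phi(t_0)\in\cS_2^1\setminus\Omega$, where we allow $\psi(t_0)=\pi$ to cover the mirror image of $\psi=-\pi$. Mode~B applies until $\phi$ meets the lower boundary of $\cS_2^1$. During this time $\rho$ increases and, by~\eqref{eq:B}, $\psi$ decreases strictly. We may thus use $\tau=\psi(t_0)-\psi$ as the independent variable.

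Since $\kappa/(1-\kappa\rho)$ increases with $\kappa$, we have $-K\le M$. Also $v_{\min}M<\omega_{\max}$ for $|\rho|<R$. Hence
\[
\frac{d\rho}{d\tau}=\frac{v_{\min}\sin\psi}{\omega_{\max}+v_{\min}K}
\le\frac{v_{\min}\sin\psi}{\omega_{\max}-v_{\min}M(\rho,\psi)} .
\]
Along the trajectory of~\eqref{eq:comp} from $\phi(t_0)$, $\tilde\rho$ increases from $\rho(t_0)$ to $R^*$ and satisfies the corresponding equality for $0\le\tau\le\psi(t_0)$. Lemma~\ref{lem:std}\,ii) gives
\[
-R_2\le\rho(t_0)\le\rho\le R^*\le R_2 .
\]
So $\phi$ stays in $\cS$, where~\eqref{eq:B} bounds $\dot\psi$ by a negative constant. It therefore meets the lower boundary of $\cS_2^1$ in finite time. The part of that boundary in $\cS$ lies in $\Omega$.
\end{IEEEproof}

\begin{theorem}[Overall Convergence]\label{thm:main}
Let Assumptions~\ref{as:path}--\ref{as:speed} hold, let the control law and its parameters be as in Section~\ref{sec:problem}, and let every $\phi_i(t_0)$ be admissible. Then, along every solution, the errors stay in $\cS$, the inputs satisfy~\eqref{eq:limits}, and
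\[
\lim_{t\to\infty}\phi_i(t)=\mathbf{0},\qquad\lim_{t\to\infty}\zeta_i(t)=L,\qquad i=1,\dots,n .
\]
\end{theorem}

\begin{IEEEproof}
Theorems~\ref{thm:path} and~\ref{thm:turn} hold whatever the signal $\zeta_i(t)$ is. So each $\phi_i$ stays in $\cS$ and tends to $\mathbf{0}$. The origin is interior to $\cS_1$, and Theorem~\ref{thm:gap} gives $\zeta_i\to L$. The constraints~\eqref{eq:limits} hold in Mode~A by Lemma~\ref{lem:law} and in Modes~B and~C by definition, and they are preserved by limits and convex combinations.
\end{IEEEproof}

\section{A Counterexample Without the Speed Bound}\label{sec:example}

The design conditions remain true when $v_{\max}$ is increased, so they do not imply Assumption~\ref{as:speed}(a). Indeed, (a) fails for every choice of $R_1$ once $v_{\max}\ge2R_0\omega_{\max}$. The next result shows that \cite[Theorem~8]{Chen} needs this additional hypothesis on closed paths, and that the constant in it is sharp.

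\begin{proposition}
Suppose that $R_1<R_2$ and $v_{\max}>(R_0+R_1)\omega_{\max}$. Then there is a circle satisfying Assumption~\ref{as:path} on which a single UAV has a solution whose error is constant, admissible and nonzero.
\end{proposition}

\begin{IEEEproof}
Choose $r>R_0$ and $\rho_0\in(R_1,R_2)$ such that $v^*:=(r+\rho_0)\omega_{\max}<v_{\max}$. Since $R>0$, we also have $v^*>v_{\min}$. Let $\Gamma$ be the clockwise circle of radius $r$. The point $(\rho_0,0)\in\cS_2^1$ is admissible with $R^*=\rho_0$, and at this point
\[
\dot\rho=0,\qquad\dot\psi=\omega+\frac{v}{r+\rho_0}.
\]
The input $(v^*,-\omega_{\max})$ makes both derivatives zero. It is a convex combination of the inputs of the two adjacent modes, B and~C, so $\phi\equiv(\rho_0,0)$ is a solution.
\end{IEEEproof}

This sliding motion is attracting: near $(\rho_0,0)$, we have $\dot\psi<0$ above the axis and $\dot\psi>0$ below it. Physically, the turning radius at full speed is too large for the UAV to move inward.

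\section{Conclusion}\label{sec:conclusion}

We have proved the convergence of the control law of~\cite{Chen} from one comparison for the initial turn, one inequality for the hexagonal norm, and one inequality for the arc distances. On open paths with unique projection, the theorem holds as originally stated. On closed paths, it holds when $v_{\max}\le(R_0+R_1)\omega_{\max}$ and, for a ring, the path has length $nL$.

\appendix[End of the Proof of Theorem~\ref{thm:path} Under Assumption~\ref{as:speed}(b)]

Suppose that $\phi\to(\rho_\infty,0)$ with $\rho_\infty>0$. If $\rho_\infty<R_1$, then eventually only Mode~A applies, and $\dot\psi\le-\alpha$ contradicts $\psi\to0$. Hence $N\ge b\rho_\infty\ge a$ at all times.

Let $\Theta(s)$ be a continuous tangent angle of $\Gamma$, so that $\Theta'=\kappa$. On $\Omega$, $\dot s$ lies between two positive constants. If $N>a$ at all times, then eventually only Modes~B and~C apply, with $\omega=-\omega_{\max}$. Since $\frac{d}{dt}\Theta(s)=\omega-\dot\psi$, we get $\Theta(s(t))=-\omega_{\max}t+O(1)$. Otherwise $N\equiv a$ from some time on. Then $\psi\equiv0$ by~\eqref{eq:key}, and~\eqref{eq:end} forces $\kappa\le-\omega_{\max}/v_{\max}$ for all large $s$. In both cases,
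\begin{equation}\label{eq:wind}
\liminf_{s\to\infty}|\Theta(s)|/s>0 .
\end{equation}

We show that (b) excludes~\eqref{eq:wind}. Since $\Gamma$ is $\mathcal{C}^1$ and one-to-one, the direction of the chord $\Gamma(q)-\Gamma(p)$ is continuous on the simply connected set $0\le p\le q$, if we use the tangent when $p=q$. So it has a continuous angle $\Phi(p,q)$ with $\Phi(q,q)=\Theta(q)$. From
\[
|\partial_q\Phi(0,q)|\le\frac1{|\Gamma(q)-\Gamma(0)|}\to0
\]
we get $\Phi(0,q)=o(q)$.

There are arbitrarily large $q$ for which $\Gamma(q)$ is a point of $\Gamma([0,q])$ farthest from $\Gamma(0)$. For such $q$ and all $p\in[0,q]$,
\[
\langle\Gamma(q)-\Gamma(p),\ \Gamma(q)-\Gamma(0)\rangle\ge0 .
\]
By continuity in $p$, it follows that $|\Theta(q)-\Phi(0,q)|\le\pi/2$. Thus $\Theta(q)=o(q)$ along these $q$, which contradicts~\eqref{eq:wind}.

\end{document}
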